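# The evaluation complexity of bound constrained monotone equations with few free variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Active set methods rest on the expectation that a problem is cheaper when few variables are off their bounds at a solution. We determine how much cheaper, counting the function evaluations that deterministic methods need in the worst case in high dimension. Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^n$. Suppose that a solution with at most $s$ free variables lies within distance $R$ of the starting point, and that the sides of the box have length at least $2R/\sqrt s$. With $\kappa=LR/\varepsilon\ge1$, residual $\varepsilon$ costs $\Theta(\min\{\kappa^2,\sqrt s\,\kappa\})$ evaluations for the bound constrained equation, and $\Theta(\min\{\kappa,s^{1/3}\kappa^{2/3}\})$ for the complementarity problem. The constants are absolute. For an equation with a unique solution and a local error bound of condition number $\chi\ge\max\{2,\sqrt s\}$, halving the residual $J$ times inside the region of the error bound costs $\chi\sqrt{s\min\{s,J\}}+sJ$ evaluations, up to a factor $O(\log\chi)$ in each direction.

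**Keywords:** monotone equations; active set; complementarity; error bound; oracle complexity

**Mathematics Subject Classification:** 65K05, 90C33, 90C60

## 1. Introduction

We study the number of function evaluations needed to solve

$$F(x)=0,\qquad x\in\Omega:=\{x\in\mathbb R^n\mid l_i\le x_i\le u_i,\ i=1,\dots,n\},\tag{1.1}$$

where $F$ is monotone and $L$-Lipschitz and the bounds may be infinite. We also treat the complementarity problem

$$0\in F(x)+\mathcal N_\Omega(x),\tag{1.2}$$

where $\mathcal N_\Omega$ is the normal cone. The accuracy of $x\in\Omega$ is measured by $\|F(x)\|$ in (1.1) and by $\operatorname{res}(x):=\operatorname{dist}(0,F(x)+\mathcal N_\Omega(x))$ in (1.2). Variable $i$ is *free* at $x$ if $l_i<x_i<u_i$. Let $R$ bound the initial distance to a solution and put $\kappa=LR/\varepsilon\ge1$. If $\mu$ is an error bound constant or a modulus of strong monotonicity, put $\chi=L/\mu\ge1$.

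The standard approach to (1.1) is the hyperplane projection method of Solodov and Svaiter [2] and its constrained versions [3]. Its Fejér inequality gives a bound of $O(\kappa^2)$ evaluations, and of $O(\chi^2)$ per halving of the distance to the solution set under an error bound. For (1.2), anchored methods need $O(\kappa)$ evaluations, which is optimal in high dimension [7–9]. Newton type methods can be superlinear [5, 6], but they use Jacobians, or their guaranteed gain starts after a number of iterations that grows with $n$.

Active set methods try to replace $n$ by the number of free variables. Following Kanzow [4], Yu and Li [1] regard the variables near a bound as active, take a quasi-Newton step in the others, and then project. They prove global convergence and leave the rate under a local error bound open. Their splitting reduces the linear algebra. This raises a more basic question: if a solution has only $s$ free variables, at unknown positions, how many evaluations are needed?

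We prove the following bounds for deterministic methods, for boxes with sides of length at least $2R/\sqrt s$ and for sufficiently large $n$.

| Task | Classical bound | With $s$ free variables |
|---|---|---|
| (a) $\Vert F(x)\Vert\le\varepsilon$ in (1.1) | $\kappa^2$ | $\Theta(\min\{\kappa^2,\sqrt s\,\kappa\})$ |
| (b) $\operatorname{res}(x)\le\varepsilon$ in (1.2) | $\kappa$ | $\Theta(\min\{\kappa,s^{1/3}\kappa^{2/3}\})$ |
| (c) $\Vert x-x^*\Vert\le R/5$ in strongly monotone (1.2) | $\chi$ | $\Theta(\min\{\chi,\sqrt{s\chi}\})$ |
| (d) $J$ halvings in (1.1) under an error bound | about $\chi^2J$ | $\chi\sqrt{s\min\{s,J\}}+sJ$ |

Row (d) assumes a unique solution and $\chi\ge\max\{2,\sqrt s\}$, and it holds up to a factor $O(\log\chi)$ in each direction. In (a) and (d), $F$ is monotone and Lipschitz on $\mathbb R^n$ and may be evaluated outside $\Omega$, as in the algorithm of [1]. The methods may use $L,R,s,\mu$. The upper bounds hold for every $n$ and need neither differentiability nor strict complementarity. The lower bounds hold on the nonnegative orthant.

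Thus few free variables improve the exponent in each of (a)–(c). However, a polynomial dependence on $\kappa$ or $\chi$ remains even when $s=1$.

The closest earlier work concerns Guzmán's problem [10] on optimization over an $\ell_1$ ball under Euclidean regularity, which was recently solved up to logarithms [11–13]. These papers discovered that $\ell_1$ geometry permits faster localization. With uniform scales, our Lemma 3.2 is a version of that fact. Loginov et al. [13] also obtain the rate $N^{-2}$ after $N$ evaluations, up to logarithms, for monotone variational inequalities on the $\ell_1$ ball. The upper bounds in (a) and (c) are close to this work. A gap of order $N^{-2}$, however, gives only a residual of order $N^{-1}$, whereas (b) requires $N^{-3/2}$. Also, lower bounds for an $\ell_1$ ball do not apply to exactly sparse solutions. Our main contributions are the upper bounds in (b) and (d) and the lower bounds for every $s$.

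Several tools are borrowed: inscribed ellipsoids [14], Tseng's step [15], accuracy certificates [16], recursive regularization [17, 18] and resisting oracles [19].

Section 2 states the algorithms, Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $P_Z$ for the projection onto $Z$, and $\mathbf 1$ for the vector of ones. All constants in $O(\cdot)$ are absolute.

## 2. Algorithm

We begin with the active set estimate of [1, 4]. Fix an integer $s\ge1$, and assume throughout that

$$\delta:=R/\sqrt s\le\tfrac12\min_i(u_i-l_i).\tag{2.1}$$

For $x\in\Omega$ let

$$\mathcal A=\{i\mid x_i-l_i<\delta\ \text{ or }\ u_i-x_i<\delta\},\qquad\mathcal I=\{1,\dots,n\}\setminus\mathcal A.$$

The *rounding of $x$ at radius $R$* is the point $c$ obtained by moving each $x_i$, $i\in\mathcal A$, to its nearest bound.

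All our methods use one localization procedure. Its data are a base point $c\in\mathbb R^n$, a margin $\gamma>0$ and scales $\sigma_i\ge\gamma$. Define $X:\mathbb R^{2n}\to\mathbb R^n$ by

$$X(w)_i=c_i+\sigma_i(w_i-w_{n+i}).$$

For an ellipsoid $E=m+S\mathbb B\subset\mathbb R^{2n}$ with $S$ symmetric positive definite, put

$$\Phi(E)=\langle\mathbf 1,m\rangle-2n-\log\det S.$$

**Algorithm 2.1** (Localization)

(S.0) Set $Q_0=\mathbb R^{2n}_+$ and $t=0$.

(S.1) Let $\Phi_t=\inf\{\Phi(E)\mid E\subset Q_t\}$. Find $E_t\subset Q_t$ with $\Phi(E_t)\le\Phi_t+1/60$. Let $m^t$ be its center and set $\xi^t=X(m^t)$.

(S.2) Receive $g^t\ne0$ and set $Q_{t+1}=\{w\in Q_t\mid\langle g^t,X(w)-\xi^t\rangle\le0\}$. Increase $t$ and go to (S.1).

Step (S.1) is a convex program in $(m,S)$, solved to a fixed accuracy. It uses no evaluation of $F$.

**Algorithm 2.2** (Equations)

(S.0) Given a closed convex set $Z\subset\Omega$ and $\varepsilon>0$, start Algorithm 2.1 with $\gamma=\varepsilon/(10L)$. Produce $g^t$ as follows.

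(S.1) Let $\bar x^t=P_Z(\xi^t)$. If $\|\xi^t-\bar x^t\|\ge2\gamma$, use $g^t=\xi^t-\bar x^t$.

(S.2) Otherwise, if $\|F(\bar x^t)\|\le\varepsilon$, stop and return $\bar x^t$.

(S.3) Otherwise, let $z^t=\bar x^t-F(\bar x^t)/(2L)$ and use $g^t=F(z^t)$.

Under an error bound we restart, with different scales for the free and the active variables.

**Algorithm 2.3** (Active set restarts) For $j=0,1,\dots$:

(S.1) Set $R_j=2^{-j}R$ and $\delta_j=R_j/\sqrt s$. Round $x^j$ at radius $R_j$ to obtain $c^j,\mathcal A_j,\mathcal I_j$.

(S.2) Let $x^{j+1}$ be the output of Algorithm 2.2 with base point $c^j$, with $Z=\Omega\cap(x^j+R_j\mathbb B)$ and $\varepsilon=\mu R_j/2$, and with $\sigma_i=\delta_j$ on $\mathcal I_j$ and $\sigma_i=\gamma$ on $\mathcal A_j$.

For (1.2), let $G$ be $\ell$-Lipschitz on $\Omega$. A *sweep of length $T$* consists of $T$ iterations of Algorithm 2.1 with

$$\bar x^t=P_\Omega(\xi^t),\quad z^t=P_\Omega\Big(\xi^t-\frac{G(\bar x^t)}{2\ell}\Big),\quad g^t=2\ell(\xi^t-z^t)+G(z^t)-G(\bar x^t).\tag{2.2}$$

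It ends early if $g^t=0$. Note that $g^t\in G(z^t)+\mathcal N_\Omega(z^t)$. Given a compact convex set $Y$, the *weights* of the sweep are a probability vector $(\pi_t)$ that minimizes $\max_{y\in Y}\sum_t\pi_t\langle g^t,z^t-y\rangle$.

We regularize with a function that is quadratic near zero and grows linearly at infinity:

$$h(t)=2\big(\sqrt{1+|t|}-1\big)^2,\qquad\psi(x)=\sum_ih(x_i),$$

$$D(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle.$$

Here $h''(t)=(1+|t|)^{-3/2}$, and $h'$ is a bijection of $\mathbb R$ onto $(-2,2)$.

**Algorithm 2.4** (Complementarity problems)

(S.0) Choose $c\in\mathbb R^n$ and set $K=0$.

(S.1) Set $d=32^K$ and $\tau=\varepsilon\sqrt d/(10L)$. Pass to $\tilde F(x)=F(c+\tau x)/(L\tau)$ on $\tilde\Omega=(\Omega-c)/\tau$. Set $c^0=0$ and

$$\mu_k=32^k/d,\qquad r_k=64^{-k}\sqrt d,\qquad\gamma_k^2=\mu_kr_{k+1}^2/12,\qquad\theta_k=4^{k+2}.$$

(S.2) For $k=0,\dots,K$, make a sweep of length $T_k=2^{29-k}d$ on $\tilde\Omega$, with $\ell=3$, for

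$$G_k(x)=\tilde F(x)+\sum_{j=0}^k\mu_j\big(\nabla\psi(x)-\nabla\psi(c^j)\big).$$

Use base point $c^k$, margin $\gamma_k$ and scales $\sigma_i=\gamma_k\max\{1,(1+|c_i^k|)/\theta_k\}$. Take the weights for $Y_k=\{y\mid D(y,c^k)\le r_k^2\}$, and define $c^{k+1}$ by $\nabla\psi(c^{k+1})=\sum_t\pi_t\nabla\psi(z^t)$.

(S.3) If some $z^t$ of the last sweep has $\operatorname{res}(c+\tau z^t)\le\varepsilon$, return $c+\tau z^t$. Otherwise increase $K$ and go to (S.1).

## 3. Convergence

Each theorem uses some of the following assumptions, with starting point $x^0\in\Omega$.

**(A1)** $F$ is monotone and $L$-Lipschitz, on $\mathbb R^n$ for problem (1.1) and on $\Omega$ for problem (1.2).

**(A2)** The problem has a solution $x^*$ with at most $s$ free variables and $\|x^*-x^0\|\le R$.

**(A3)** The solution set $X^*$ of (1.1) is nonempty, and each of its points has at most $s$ free variables. Moreover $\|F(x^0)\|\le\mu R$, and

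$$\mu\operatorname{dist}(x,X^*)\le\|F(x)\|\quad\text{for all }x\in\Omega\text{ with }\|F(x)\|\le\mu R.$$

**Lemma 3.1.** *Let $c$ be the rounding of $x\in\Omega$ at radius $R$. If $y\in\Omega$ has at most $s$ free variables and $\|y-x\|\le R$, then*

$$|\mathcal I|\le2s,\qquad\|y-c\|\le3R,\qquad\|y-c\|_1\le5\sqrt s\,R.$$

*Proof.* Let $B$ consist of the indices that are free at $y$ or satisfy $|x_i-y_i|\ge\delta$. Then $|B|\le s+R^2/\delta^2=2s$. If $i\notin B$, then $y_i$ is a bound at distance less than $\delta$ from $x_i$, so $i\in\mathcal A$ and $c_i=y_i$ by (2.1). Thus $B$ contains both $\mathcal I$ and the support of $y-c$. It follows that $\|y-c\|\le R+\sqrt{2s}\,\delta\le3R$ and $\|y-c\|_1\le3\sqrt{2s}\,R$. □

For the data of Algorithm 2.1, define

$$\rho(a)=\min\{|a|,a^2\},\qquad\Gamma(y)=\sum_{i=1}^n\Big[\rho\Big(\frac{y_i-c_i}{\sigma_i}\Big)+2\log\frac{\sigma_i}{\gamma}\Big].$$

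A variable with $y_i=c_i$ and $\sigma_i=\gamma$ contributes nothing. This is why $n$ will not appear in the bounds.

**Lemma 3.2.** *Algorithm 2.1 is well defined. If $\langle g^t,\xi^t-y\rangle\ge2\gamma\|g^t\|$ for $t=0,\dots,T-1$, then $T\le10\,\Gamma(y)$.*

*Proof.* The set $Q_{t+1}$ contains half of $E_t$, so it has interior points. If $m+S\mathbb B\subset\mathbb R^{2n}_+$, then row $j$ of $S$ has norm at most $m_j$. Hadamard's inequality gives $\Phi\ge\sum_j(m_j-1-\log m_j)\ge0$. Hence $0\le\Phi_t<\infty$.

We next show that $\Phi_{t+1}\ge\Phi_t+1/10$, by the volume argument of [14] with attention to the center. Let $E'\subset Q_{t+1}$ be an ellipsoid. By simultaneous diagonalization, there are affine coordinates in which

$$E_t=-v+\Lambda\mathbb B,\qquad E'=v+\Lambda^{-1}\mathbb B,$$

with $\Lambda$ positive diagonal. Their convex hull contains $\frac12(\Lambda+\Lambda^{-1})\mathbb B$. Its support function $H$ satisfies

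$$H(\theta)+\langle v,\theta\rangle\ge\|\Lambda\theta\|,\qquad H(\theta)-\langle v,\theta\rangle\ge\|\Lambda^{-1}\theta\|.$$

So $H\ge0$, and multiplication gives $H(\theta)^2\ge\langle v,\theta\rangle^2+\|\theta\|^2$. The hull therefore also contains $(I+vv^T)^{1/2}\mathbb B$.

The cut passes through the center of $E_t$, so that center is not interior to $E'$. This means $\|2\Lambda v\|\ge1$. If $\|\Lambda\|\ge\sqrt2$, then $\det\frac12(\Lambda+\Lambda^{-1})\ge\sqrt{9/8}$. Otherwise $\|v\|^2\ge1/8$, and $\det(I+vv^T)^{1/2}\ge\sqrt{9/8}$.

In both cases $Q_t$ contains an ellipsoid centered at the midpoint of the two centers, with volume at least $\sqrt{9/8}$ times the geometric mean of the two volumes. This statement is affine invariant, so

$$\Phi_t\le\tfrac12\big(\Phi_t+\tfrac1{60}\big)+\tfrac12\Phi(E')-\tfrac12\log\tfrac98.$$

Since $\log\frac98-\frac1{60}>\frac1{10}$, the claim follows. Thus $\Phi_T\ge T/10$.

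Finally we exhibit an axis-parallel ellipsoid $E\subset Q_T$. Put $a_i=(y_i-c_i)/\sigma_i$. In the coordinates $(w_i,w_{n+i})$:

- if $|a_i|\ge1$, take center $(1+a_i^+,1+a_i^-)$ and semiaxes $(\gamma/\sigma_i)(1,1)$, where $a^\pm=\max\{\pm a,0\}$;
- if $|a_i|<1$, take center $(1+a_i/2,1-a_i/2)$ and semiaxes $(\gamma/\sigma_i)(1+a_i/2,1-a_i/2)$.

Then $E\subset\mathbb R^{2n}_+$ and $X(E)\subset y+2\gamma\mathbb B$, so $E\subset Q_T$ by the hypothesis. As $-\log(1-a^2/4)\le a^2$ for $|a|<1$, we have $\Phi(E)\le\Gamma(y)$. □

**Theorem 3.3.** *Let (A1) hold for (1.1). If $x^*\in Z$ and $F(x^*)=0$, then Algorithm 2.2 stops after at most $1+20\,\Gamma(x^*)$ evaluations. Under (A2), with $Z=\Omega$, $\sigma_i=\gamma$ and $c$ the rounding of $x^0$ at radius $R$, this number is $O(\min\{\kappa^2,\sqrt s\,\kappa\})$.*

*Proof.* A cut from (S.1) satisfies $\langle g^t,\xi^t-x^*\rangle\ge\|g^t\|^2\ge2\gamma\|g^t\|$.

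In (S.3), put $b=F(\bar x^t)$. Then $\|g^t-b\|\le\|b\|/2$, so $g^t\neq0$ and

$$2\langle g^t,b\rangle\ge\|g^t\|^2+\tfrac34\|b\|^2\ge\sqrt3\,\|g^t\|\,\|b\|.$$

Monotonicity gives $\langle g^t,z^t-x^*\rangle\ge0$. Therefore

$$\langle g^t,\xi^t-x^*\rangle\ge\frac{\langle g^t,b\rangle}{2L}-2\gamma\|g^t\|\ge\Big(\frac{\sqrt3\,\varepsilon}{4L}-2\gamma\Big)\|g^t\|\ge2\gamma\|g^t\|.$$

By Lemma 3.2 there are at most $10\,\Gamma(x^*)$ cuts, and each costs at most two evaluations. For the last statement, Lemma 3.1 gives $\Gamma(x^*)\le\min\{900\kappa^2,50\sqrt s\,\kappa\}$. □

**Theorem 3.4.** *Let (A1) and (A3) hold for (1.1), with $s\le\chi^2$. Then Algorithm 2.3 gives $\|F(x^j)\|\le2^{-j}\mu R$, the whole sequence converges to a solution, and each stage costs $O(\sqrt s\,\chi)$ evaluations. If the solution is unique, the first $J$ stages together cost*

$$O\Big(\chi\sqrt{s\min\{s,J\}}+sJ\log\frac{2\chi}{\sqrt s}\Big).\tag{3.1}$$

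*Proof.* Suppose $\|F(x^j)\|\le\mu R_j$. By (A3), the solution $y$ nearest to $x^j$ lies in $Z$. In this stage $\gamma=R_j/(20\chi)\le\delta_j$. Put $a_{ij}=|y_i-c_i^j|/R_j$ for $i\in\mathcal A_j$, and $a_{ij}=0$ otherwise. Lemma 3.1 gives

$$\Gamma(y)\le9s+4s\log\frac{20\chi}{\sqrt s}+20\chi\sum_ia_{ij},\qquad\sum_ia_{ij}\le5\sqrt s,\qquad\sum_ia_{ij}^2\le9.\tag{3.2}$$

By Theorem 3.3, the stage ends after $O(\sqrt s\,\chi)$ evaluations with $\|F(x^{j+1})\|\le\mu R_{j+1}$. Since $\|x^{j+1}-x^j\|\le R_j$, the sequence converges to a solution.

Now let $y=x^*$ at every stage. Assign each nonzero $a_{ij}$ with $j<J$ to the pair $(i,b)$, where $b=c_i^j\in\{l_i,u_i\}$. The free variables of $x^*$ give at most $2s$ pairs. In any other pair, $x_i^*$ is the bound opposite to $b$, so $|x_i^j-x_i^*|\ge\delta_0$. At stage $j$ this holds for at most $R_j^2/\delta_0^2=4^{-j}s$ indices. So there are at most $4s$ pairs in all.

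The terms assigned to one pair have the form $2^j|x_i^*-b|/R$, so their sum is at most twice the last of them. By (3.2), these last terms are each at most $3$, and their squares sum to at most $9J$. By the Cauchy–Schwarz inequality,

$$\sum_{j<J}\sum_ia_{ij}\le2\min\{12s,6\sqrt{sJ}\}.$$

Summing (3.2) over $j<J$ proves (3.1). □

We now turn to (1.2).

**Lemma 3.5.** *Consider a sweep of length $T$. If $10\,\Gamma(y)<T$, then for some $t$,*

$$\langle g^t,z^t-y\rangle\le2\gamma\|g^t\|-\frac{\|g^t\|^2}{4\ell}\le4\ell\gamma^2.\tag{3.3}$$

*If $10\,\Gamma<T$ on $Y$, then the weights satisfy $\sum_t\pi_t\langle g^t,z^t-y\rangle\le4\ell\gamma^2$ for all $y\in Y$.*

*Proof.* Since $\|\bar x^t-z^t\|\le\|\xi^t-z^t\|$, formula (2.2) gives $\|g^t-2\ell(\xi^t-z^t)\|\le\ell\|\xi^t-z^t\|$. Squaring shows that $\langle g^t,\xi^t-z^t\rangle\ge\|g^t\|^2/(4\ell)$.

For some $t$ we have $\langle g^t,\xi^t-y\rangle\le2\gamma\|g^t\|$, either because $g^t=0$ or by Lemma 3.2. Subtraction gives (3.3). The second statement follows from the minimax theorem, since the sum is affine in each of $\pi$ and $y$. □

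**Theorem 3.6.** *Let (A1) and (A2) hold for (1.2), and let $F$ be $\mu$-strongly monotone on $\Omega$. Then a point of $\Omega$ within $R/5$ of $x^*$ can be found with $O(\min\{\chi,\sqrt{s\chi}\})$ evaluations, all in $\Omega$.*

*Proof.* Let $c$ be the rounding of $x^0$ at radius $R$. Take $\sigma_i=\gamma=R/(10\sqrt\chi)$ and

$$Y=\{y\mid\|y-c\|\le3R,\ \|y-c\|_1\le5\sqrt s\,R\}.$$

Then $x^*\in Y$, and $\Gamma\le\min\{900\chi,50\sqrt{s\chi}\}$ on $Y$. Make a sweep for $G=F$, $\ell=L$, whose length just exceeds ten times this number. Then

$$\mu\Big\|\sum_t\pi_tz^t-x^*\Big\|^2\le\sum_t\pi_t\langle g^t,z^t-x^*\rangle\le4L\gamma^2=\mu R^2/25.\qquad\square$$

Without strong monotonicity we must regularize, and the regularized solutions need not be sparse. The function $\psi$ controls how many large coordinates they can have. Let $\varphi(t)=\operatorname{sign}(t)\big((1+|t|)^{1/4}-1\big)$, applied to vectors coordinatewise.

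**Lemma 3.7.** *For all $x,y\in\mathbb R^n$:*

*(i) $\sum_i\rho\big((y_i-x_i)/(1+|x_i|)\big)\le3D(y,x)$;*

*(ii) $\|\varphi(y)-\varphi(x)\|^2\le D(y,x)$;*

*(iii) $\|\nabla\psi(y)-\nabla\psi(x)\|\le4\|\varphi(y)-\varphi(x)\|$;*

*(iv) if $\nabla\psi(x)=\sum_t\pi_t\nabla\psi(z^t)$ for a probability vector $\pi$, then $D(y,x)\le\sum_t\pi_tD(y,z^t)$.*

*Proof.* It suffices to take $n=1$.

(i) Put $\omega=1+|x|$. Integrating $h''(x+t)\ge(\omega+|t|)^{-3/2}$ twice gives $D(y,x)\ge\sqrt\omega\,h((y-x)/\omega)$. Moreover $h(t)=2t^2/(\sqrt{1+|t|}+1)^2\ge\rho(t)/3$.

(ii) If $xy\ge0$, put $a=\sqrt{1+|y|}$ and $b=\sqrt{1+|x|}$. Then

$$D(y,x)=2(a-b)^2/b\ge2(\sqrt a-\sqrt b)^2=2(\varphi(y)-\varphi(x))^2.$$

If $xy<0$, then

$$D(y,x)=D(y,0)+D(0,x)-h'(x)y\ge2\varphi(y)^2+2\varphi(x)^2\ge(\varphi(y)-\varphi(x))^2.$$

(iii) This follows from $h''\le\sqrt{h''}=4\varphi'$.

(iv) With $\psi^*$ the convex conjugate, $D(y,x)=\psi(y)+\psi^*(\nabla\psi(x))-\langle\nabla\psi(x),y\rangle$. This is convex in $\nabla\psi(x)$. □

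By (i), the convex sets $Y_k$ are compact, so Algorithm 2.4 is well defined.

**Theorem 3.8.** *Let (A1) hold for (1.2), and let $x^*$ be any solution. Algorithm 2.4 evaluates $F$ only in $\Omega$ and stops after*

$$O\Big(1+\min\Big\{\frac{L\|x^*-c\|}{\varepsilon},\ \Big(\frac{L\|x^*-c\|_1}{\varepsilon}\Big)^{2/3}\Big\}\Big)\tag{3.4}$$

*evaluations. Under (A2), with $c$ the rounding of $x^0$ at radius $R$, this number is $O(\min\{\kappa,s^{1/3}\kappa^{2/3}\})$.*

*Proof.* One pass through (S.2) costs at most $2\sum_kT_k=O(d)$ evaluations, and $d$ grows geometrically. Put $y^{-1}=(x^*-c)/\tau$. Since $h(t)\le\min\{2|t|,t^2/2\}$, we have $\psi(y^{-1})\le d$ as soon as

$$d\ge8L\|x^*-c\|/\varepsilon\quad\text{or}\quad d\ge\big(20L\|x^*-c\|_1/\varepsilon\big)^{2/3}.$$

It therefore suffices to show that a pass with $\psi(y^{-1})\le d$ succeeds.

Say that $y$ *solves* $G$ if $0\in G(y)+\mathcal N_{\tilde\Omega}(y)$, and put $G_{-1}=\tilde F$. Every $G_k$ is monotone and $3$-Lipschitz, because $\sum_{j\le K}\mu_j\le32/31$. We prove by induction on $k$ that there is $y^{k-1}$ solving $G_{k-1}$, and that

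$$D(y^{k-1},c^k)\le r_k^2,\qquad\|\varphi(c^{j+1})-\varphi(c^j)\|\le r_j+r_{j+1}\quad(0\le j<k).\tag{3.5}$$

For $k=0$ this is the inequality $\psi(y^{-1})\le d$. Assume (3.5) for some $k\le K$.

*The next regularized solution lies in $Y_k$.* For $x\in\tilde\Omega$, monotonicity gives $\langle G_{k-1}(x),x-y^{k-1}\rangle\ge0$. Convexity of $D(\cdot,c^k)$ then gives

$$\langle G_k(x),x-y^{k-1}\rangle\ge\mu_k\big(D(x,c^k)-r_k^2\big).\tag{3.6}$$

A continuous variational inequality on a closed convex set is solvable if, for some feasible $y$, the feasible points $x$ with $\langle G(x),x-y\rangle<0$ form a bounded set [20, Proposition 2.2.3]. So some $y^k$ solves $G_k$. The left side of (3.6) is nonpositive at $x=y^k$, and hence $y^k\in Y_k$.

*The sweep is long enough.* Put $\omega_i=1+|c_i^k|$. We have $\sigma_i\ge\gamma_k\omega_i/\theta_k$ and $\gamma_k\le1$. Also $\rho(ba)\le b^2\rho(a)$ for $b\ge1$. For $y\in Y_k$, Lemma 3.7(i) therefore gives

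$$\sum_i\rho\Big(\frac{y_i-c_i^k}{\sigma_i}\Big)\le\frac{3\theta_k^2r_k^2}{\gamma_k^2}=36\cdot2^{20-k}d.$$

If $\sigma_i>\gamma_k$, then $\omega_i>\theta_k\ge16$, and so $\sqrt{\omega_i}\le4\varphi(c_i^k)^2$. For these indices,

$$\log(\sigma_i/\gamma_k)\le\sqrt{\omega_i/\theta_k}\le2^{-k}\varphi(c_i^k)^2.$$

By (3.5), $\|\varphi(c^k)\|\le\frac{65}{63}r_0\le2\sqrt d$. Altogether $\Gamma\le(36\cdot2^{20}+8)2^{-k}d<T_k/10$ on $Y_k$.

*The sweep contracts.* Since $g^t\in G_k(z^t)+\mathcal N_{\tilde\Omega}(z^t)$ and $y^k$ solves $G_k$,

$$\langle g^t,z^t-y^k\rangle\ge\mu_k\langle\nabla\psi(z^t)-\nabla\psi(y^k),z^t-y^k\rangle\ge\mu_kD(y^k,z^t).\tag{3.7}$$

Lemmas 3.5 and 3.7(iv) yield $D(y^k,c^{k+1})\le12\gamma_k^2/\mu_k=r_{k+1}^2$. Lemma 3.7(ii) and the triangle inequality through $\varphi(y^k)$ give the other part of (3.5). This completes the induction.

In the last sweep $\mu_K=1$. Choose $t$ as in (3.3) for $y=y^K$. Together, (3.3) and (3.7) imply

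$$\|g^t\|\le24\gamma_K\le r_K\le d^{-1/2},\qquad D(y^K,z^t)\le r_{K+1}^2.$$

By Lemma 3.7(ii) and (3.5), for every $j\le K$,

$$\|\varphi(z^t)-\varphi(c^j)\|\le\sum_{k=j}^K(r_k+r_{k+1})\le\tfrac{65}{63}r_j.$$

The vector $g^t-\sum_j\mu_j(\nabla\psi(z^t)-\nabla\psi(c^j))$ belongs to $\tilde F(z^t)+\mathcal N_{\tilde\Omega}(z^t)$. Since $\mu_jr_j=2^{-j}d^{-1/2}$, Lemma 3.7(iii) bounds its norm by $(1+8\cdot\frac{65}{63})d^{-1/2}\le10d^{-1/2}$. In the original variables,

$$\operatorname{res}(c+\tau z^t)\le10L\tau/\sqrt d=\varepsilon.$$

This proves (3.4). The last statement follows from Lemma 3.1. □

The bound (3.4) includes the case $\Omega=\mathbb R^n$. So for a nonexpansive map $W$ with a fixed point $x^*$, a point with $\|x-W(x)\|\le\varepsilon$ is found with $O(1+(\|x^*-c\|_1/\varepsilon)^{2/3})$ evaluations.

## 4. Lower bounds

A deterministic method chooses each evaluation point as an arbitrary function of the earlier answers. We require its output to be one of the evaluated points, which costs at most one extra evaluation.

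The usual adversary hides the solution by a rotation, but this destroys sparsity. We hide an ordering of the variables instead. For a list $(i_1,\dots,i_k)$ of distinct indices, define

$$M_0(x)=0,\qquad M_j(x)=\max\{0,x_{i_1},\dots,x_{i_j}\},\qquad M=M_k.$$

Let $p(x)$ have entry $M_j(x)-M_{j-1}(x)$ in position $i_j$, and zeros off the list.

**Lemma 4.1.** *For all $x,x'$,*

$$\|(x-p(x))-(x'-p(x'))\|^2\le\|x-x'\|^2-(M(x)-M(x'))^2.$$

*Proof.* Let $\Delta$ denote the difference between the values at $x$ and at $x'$. The numbers $p_{i_j}(x)$ and $M_j(x)-x_{i_j}$ are nonnegative and have product zero. Hence $\Delta p_{i_j}(\Delta M_j-\Delta x_{i_j})\le0$. Since $\Delta M_j=\sum_{j'\le j}\Delta p_{i_{j'}}$,

$$2\langle\Delta p,\Delta x\rangle\ge2\sum_j\Delta p_{i_j}\Delta M_j=\|\Delta p\|^2+(\Delta M)^2.$$

Now expand $\|\Delta x-\Delta p\|^2$. □

Fix integers $s_1\ge1$ and $N\ge32s_1$. We work in $\mathbb R^{2N}$, with

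$$r=\sqrt{s_1},\qquad\beta=\frac{s_1}{16N^2},\qquad q=1-\frac\beta2,\qquad\eta=\frac\beta{80},\qquad\lambda=\frac{\sqrt\beta}{16}=\frac r{64N}.$$

**Lemma 4.2.** *For every deterministic method there are a $q$-Lipschitz map $U:\mathbb R^{2N}\to\mathbb R^{2N}$ and a zero-one vector $e$ with $s_1$ ones, such that $U=e$ on $e+5\eta r\mathbb B$ and $\|U(0)\|\le2\lambda r$. Moreover, the first $N$ points $x^t$ at which the method evaluates $U$ satisfy:*

*(i) $\|x^t-e\|\ge r/4$;*

*(ii) if $x^t\ge0$, then $\operatorname{res}(x^t)>s_1/(17N^{3/2})$ for $F=I-U$ and $\Omega=\mathbb R^{2N}_+$.*

*Proof.* Start with the empty list. On receiving $x^t$, append an unlisted index at which $x^t$ is largest, and answer with the value at $x^t$ of

$$U_0(x)=\frac{x-p(x)+2\beta\mathbf 1}{1+\beta}.$$

Indices appended later do not change $p(x^t)$. So all answers agree with the map $U_0$ of the final list, which leaves $N$ indices unlisted. Put $\mathcal Q=\{0,x^1,\dots,x^N\}$. Every $x\in\mathcal Q$ attains its largest entry at a listed index, so $x\le M(x)\mathbf 1$.

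We choose the support of $e$ among the unlisted indices so that (i) holds. If $s_1\le4$, any choice works: $\|x^t-e\|<1/2$ would force every largest entry of $x^t$ to be unlisted.

If $s_1\ge5$, choose the support uniformly at random, and put $\nu=N/s_1\ge32$. Two supports that violate (i) for the same $t$ share more than $7s_1/8$ indices. So (i) fails for a given $t$ with probability at most $2^{s_1}\nu^{-7s_1/8}\le\nu^{-s_1/2}$. Since $N\nu^{-s_1/2}\le s_132^{1-s_1/2}<1$, a suitable $e$ exists.

We have $p(e)=0$ and $M(e)=0$. Put $a=2\beta\mathbf 1-\beta e$, so that $0\le a\le2\beta\mathbf 1$ and $\langle e,a\rangle=\beta s_1$. For $x\in\mathcal Q$, Lemma 4.1 and $x-p(x)\le M(x)\mathbf 1$ give

$$\begin{aligned}(1+\beta)^2\|U_0(x)-e\|^2&=\|x-p(x)-e+a\|^2\\&\le\|x-e\|^2-M(x)^2+8\beta NM(x)-2\beta s_1+8\beta^2N\\&\le\|x-e\|^2+32\beta^2N^2-2\beta s_1\\&=\|x-e\|^2.\end{aligned}$$

If also $y\in e+5\eta r\mathbb B$, then $\|x-e\|\ge r/4$ implies $\|x-y\|\ge(1-\beta/4)\|x-e\|$. Since $(1+\beta)(1-\beta/4)q\ge1$, we obtain $\|U_0(x)-e\|\le q\|x-y\|$.

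By Lemma 4.1, $U_0$ is $q$-Lipschitz. So the map equal to $U_0$ on $\mathcal Q$ and to $e$ on $e+5\eta r\mathbb B$ is $q$-Lipschitz. By Kirszbraun's theorem [21], a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Let $U$ be such an extension. Then $\|U(0)\|\le2\beta\sqrt{2N}\le2\lambda r$, because $2N\ge64$.

For (ii), at $x=x^t$ we have $(1+\beta)F(x)=\beta x+p(x)-2\beta\mathbf 1$. There are two cases.

- If $M(x)\le1$, the $N$ unlisted entries of this vector are at most $-\beta$. Adding a normal vector, which is nonpositive, cannot reduce their size.
- If $M(x)>1$, consider the at most $N$ indices with $p_i(x)>0$. There $x_i>0$, so normal vectors vanish at these indices. The corresponding entries sum to at least $1-2\beta N\ge\beta N$.

In both cases $\operatorname{res}(x)\ge\beta\sqrt N/(1+\beta)>s_1/(17N^{3/2})$. □

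We next nest this construction, and add a scalar function that will provide the error bound.

**Lemma 4.3.** *Let $k\ge0$. For every deterministic method that evaluates pairs $(W(x),f(x))$, there are a $q$-Lipschitz map $W:\mathbb R^{2N}\to\mathbb R^{2N}$ and a $16$-Lipschitz function $f$ such that:*

*(i) $\|W(0)\|\le2\lambda r$, and the fixed point $x^*$ of $W$ is nonnegative, has at most $ks_1$ nonzero entries, and has norm at most $3r/2$;*

*(ii) $f(x^*)=0$ and $f(x)\ge\|x-x^*\|$ for all $x$; also $f(x)\le\|x\|+2r$, with equality if $\|x\|\ge2r$;*

*(iii) $f\ge2r\eta^{k-1}$ at the first $kN$ evaluation points.*

*For $k=1$ one can take $\|x^*\|=r$.*

*Proof.* For $k=0$ take $W=0$ and $f(x)=\min\{\|x\|+2r,2\|x\|\}$.

Let $k\ge1$. Apply Lemma 4.2 to the given method, reporting $\|x\|+2r$ as the second component. This fixes $U$ and $e$. For any pair $(W',f')$ satisfying (i) and (ii) at level $k-1$, with fixed point $x'$, define

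$$V(\xi)=\begin{cases}W'(\xi),&\|\xi\|\le2r,\\W'\big((4r-\|\xi\|)\xi/\|\xi\|\big),&2r\le\|\xi\|\le4r,\\(5-\|\xi\|/r)^+\,W'(0),&\|\xi\|\ge4r.\end{cases}$$

With $\xi=(x-e)/\eta$, put

$$W(x)=U(x)+\eta V(\xi),\qquad f(x)=\min\big\{\|x\|+2r,\ \eta f'(\xi)+15(\|x-e\|-2\eta r)^+\big\}.$$

The map $V$ is continuous and is $q$-Lipschitz along segments within each region, so it is $q$-Lipschitz. Inside $e+5\eta r\mathbb B$ the map $U$ is constant, and outside it $V(\xi)=0$. Hence $W$ is $q$-Lipschitz, $W(0)=U(0)$, and the fixed point is $x^*=e+\eta x'$. This proves (i).

For $\|x-e\|\le2\eta r$, the second term in $f$ is $\eta f'(\xi)$. Elsewhere it equals $16\|x-e\|-28\eta r$. So $f$ is $16$-Lipschitz and $f(x^*)=0$. Both terms in the minimum are at least $\|x-x^*\|$. If $\|x-e\|\ge r/4$, the second term is at least $\|x-e\|+3r\ge\|x\|+2r$. This proves (ii), and shows that

$$(W(x),f(x))=(U(x),\|x\|+2r)\quad\text{whenever }\|x-e\|\ge r/4.$$

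By Lemma 4.2(i), the first $N$ answers are therefore those already given, whatever $(W',f')$ is. At these points $f\ge2r$.

Each later answer can be computed from one evaluation of $(W',f')$. This evaluation is made at $\xi$ if $\|\xi\|\le2r$, and otherwise $f'(\xi)=\|\xi\|+2r$ is known in advance. So the rest of the run is a deterministic method for $(W',f')$. Choose this pair by the induction hypothesis. Then (iii) follows from $f(x)\ge\min\{2r,\eta f'(\xi)\}$. For $k=1$ we have $x'=0$ and $x^*=e$. □

**Theorem 4.4.** *There is an absolute constant $c_0>0$ with the following property. Let $\Omega=\mathbb R^n_+$ and $x^0=0$, with $n$ sufficiently large in terms of $s$ and $\kappa$ or $\chi$. In the worst case, every deterministic method needs at least:*

*(a) $c_0\min\{\kappa^2,\sqrt s\,\kappa\}$ evaluations to find $x\in\Omega$ with $\|F(x)\|\le\varepsilon$, under (A1) and (A2) for (1.1);*

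*(b) $c_0\min\{\kappa,s^{1/3}\kappa^{2/3}\}$ evaluations to find $x\in\Omega$ with $\operatorname{res}(x)\le\varepsilon$, under (A1) and (A2) for (1.2);*

*(c) $c_0\min\{\chi,\sqrt{s\chi}\}$ evaluations to find $x$ with $\|x-x^*\|\le R/5$, under the assumptions of Theorem 3.6;*

*(d) $c_0\big(\chi\sqrt{s\min\{s,J'\}}+sJ'\big)$ evaluations to find $x\in\Omega$ with $\|F(x)\|\le2^{-J}\mu R$, under (A1) and (A3) with a unique solution. Here $\chi\ge\max\{2,\sqrt s\}$, $J\ge1$ and $J'=\max\{1,J/\log_2\chi\}$.*

*Proof.* Rescaling the argument and the value of $F$ lets us choose $L$ and $R$ freely. Extra variables can be added with $F_i(x)=x_i$. Put $\alpha=10^{-8}$. If $\kappa$ or $\chi$ is below $1/\alpha$, the corresponding claim in (a)–(c) is trivial for small $c_0$. We first assume that they are at least $1/\alpha$. Each choice below then satisfies $s_1\ge1$ and $N\ge32s_1$.

For (b) and (c), use $F=I-U$ from Lemma 4.2. This map is $2$-Lipschitz and $\beta/2$-strongly monotone, and its zero is $e$. Take $L=2$ and $R=r$.

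In (b), choose

$$s_1=\min\{s,\lfloor\alpha\kappa\rfloor\},\qquad N=\big\lfloor(r\kappa/34)^{2/3}\big\rfloor.$$

By Lemma 4.2(ii), the residual exceeds $2r/\kappa=\varepsilon$ at every feasible point among the first $N$.

In (c), choose $s_1=\min\{s,\lfloor\alpha\chi\rfloor\}$ and $N=\lfloor\sqrt{s_1\chi}/8\rfloor$. Then $\beta/2\ge2/\chi=\mu$, and Lemma 4.2(i) gives the claim.

For (a) and (d), add one variable $y\ge0$ and use Lemma 4.3 with

$$F(x,y)=\big(x-W(x),\ y+\lambda f(x)\big).$$

This map is Lipschitz with $L=3$. It is monotone on $\mathbb R^{2N+1}$, because

$$\langle\Delta F,(\Delta x,\Delta y)\rangle\ge\tfrac\beta2\|\Delta x\|^2+(\Delta y)^2-\sqrt\beta\,\|\Delta x\|\,|\Delta y|\ge0.$$

Its only zero is $(x^*,0)$, and $\|F(0,0)\|\le3\lambda r$. For $y\ge0$,

$$\|F(x,y)\|\ge y+\lambda f(x)\ge\lambda\|(x,y)-(x^*,0)\|.\tag{4.1}$$

In particular, $\|F\|\ge2\lambda r\eta^{k-1}$ at every feasible point among the first $kN$.

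In (a), take $k=1$, $s_1=\min\{s,\lfloor\alpha\kappa^2\rfloor\}$, $N=\lfloor r\kappa/100\rfloor$ and $R=r$. Then $2\lambda r>3r/\kappa=\varepsilon$, which proves (a).

In (d), let $\mu=3/\chi$ and define $R$ by $\mu R=3\lambda r$. Suppose $N\le r\chi/192$. Then $\lambda\ge\mu$, so (4.1) is the required error bound, and $\eta\ge\chi^{-2}$. The first $kN$ evaluations therefore fail whenever

$$k\le k^*:=1+\Big\lfloor\frac{J-1}{2\log_2\chi}\Big\rfloor.$$

Note that $k^*\ge J'/4$. We make two choices, and use $s\le\chi^2$ in both.

- Take $k=\min\{s,k^*\}$, $s_1=\min\{\lfloor s/k\rfloor,\lfloor\alpha\chi^2\rfloor\}$ and $N=\lfloor r\chi/192\rfloor$. The solution has at most $ks_1\le s$ free variables, and $kN$ is at least a constant times $\chi\sqrt{s\min\{s,J'\}}$.
- If $s\ge64$, take $k=k^*$, $s_1=\min\{\lfloor s/64\rfloor,\lfloor\alpha\chi^2\rfloor\}$ and $N=32s_1$. The solution has at most $2N\le s$ free variables, and $kN$ is at least a constant times $sJ'$.

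What remains of (d) is the second term when $s<64$, and the case $\chi<1/\alpha$. In both, the quantity to be bounded is $O(J)$, so a bisection argument in one variable suffices.

Start with $[a,b]=[0,1]$ and $F(x)=2x-1$ outside $(a,b)$. Before each answer, replace $[a,b]$ by its second or third quarter, chosen so that the evaluation point is not in its interior. Set $F(b)=-F(a)=b-a$ at the new endpoints, and interpolate linearly on the discarded parts. At the end, interpolate on $[a,b]$ too. All slopes lie in $[3/2,3]$, so the assumptions hold with $L=3$, $\mu=3/\chi$ and $\mu R=1$. The first $t$ answers have modulus at least $4^{-t}$. Hence at least $J/2$ evaluations are needed. □

## 5. Conclusions

Theorems 3.3, 3.6, 3.8 and 4.4 determine, up to absolute constants, how many evaluations a deterministic method saves in high dimension when a solution has few free variables. For equations with a unique solution and $\chi\ge\max\{2,\sqrt s\}$, Theorems 3.4 and 4.4 determine the best rate under a local error bound up to logarithms of $\chi$.

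The results have limits. They count evaluations only, the constants are large, and an iteration of Algorithm 2.1 costs much more than a quasi-Newton step. We have made no numerical tests, and we prove nothing about the rate of the particular BFGS iteration in [1]. It remains open whether the same bounds can be reached with the linear algebra of a reduced quasi-Newton method, and whether randomized methods can do better for small $s$.

## References

1. Z. Yu, P. Li, An active set quasi-Newton method with projection step for monotone nonlinear equations, *AIMS Math.,* **6** (2021), 3606–3623.
2. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1998.
3. C. Wang, Y. Wang, C. Xu, A projection method for a system of nonlinear monotone equations with convex constraints, *Math. Methods Oper. Res.,* **66** (2007), 33–46.
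4. C. Kanzow, An active set-type Newton method for constrained nonlinear systems, in: *Complementarity: Applications, Algorithms and Extensions*, Kluwer, 2001.
5. G. Zhou, K. C. Toh, Superlinear convergence of a Newton-type algorithm for monotone equations, *J. Optim. Theory Appl.,* **125** (2005), 205–221.
6. R. Jiang, A. Mokhtari, Online learning guided quasi-Newton methods with global non-asymptotic convergence, arXiv:2410.02626.
7. J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, arXiv:2002.08872.
8. Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, arXiv:2206.05248.
9. J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. ICML*, 2022.
10. C. Guzmán, Open problem: The oracle complexity of smooth convex optimization in nonstandard settings, *Proc. COLT*, 2015.
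11. B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687.
12. D. Martínez-Rubio, C. Guzmán, Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates, arXiv:2609.20701.
13. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910.
14. S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh, The method of inscribed ellipsoids, *Soviet Math. Dokl.,* **37** (1988), 226–230.
15. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.,* **38** (2000), 431–446.
16. A. Nemirovski, S. Onn, U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.,* **35** (2010), 52–78.
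17. Z. Allen-Zhu, How to make the gradients small stochastically: Even faster convex and nonconvex SGD, *Proc. NeurIPS*, 2018.
18. L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, arXiv:2208.05925.
19. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
20. F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.
21. M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.,* **22** (1934), 77–108.
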